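# Solving Nonsmooth Monotone Generalized Nash Equilibrium Problems at the Optimal Rate in the Number of Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$-player monotone games with shared convex constraints and possibly nonsmooth costs. Accuracy is measured by the total Nash gap, the sum of what the players can gain by deviating unilaterally. In linear-quadratic games with local constraints, one convex function bounds this sum, so the number of players does not affect the convergence rate. We ask whether monotonicity alone has the same effect, and show that it falls short by exactly one logarithm. After $K$ pseudogradient evaluations, the optimal normalized total Nash gap is $\Theta(\min\{1,\log(2N)/\sqrt K\})$. The upper bound allows shared constraints and noisy evaluations. The lower bound holds for randomized algorithms with exact evaluations, even when the constraints are local and affine and all players have the same convex cost.

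## 1 Introduction

Generalized Nash equilibrium problems (GNEPs) describe agents that pursue individual objectives under common constraints. When the population is large, it is important to know how the effort of computing an approximate equilibrium grows with the number $N$ of players. A natural accuracy measure in this regime is the *total Nash gap*, or Nikaido–Isoda function, which adds up the players' incentives to deviate.

For monotone linear-quadratic games, Bemporad and Tatarenko [1] give a convex quadratic program whose objective bounds the incentive of every player. Their proof [1, Lemma 3.3] goes through the primal gap function. When the constraints are local, it therefore bounds the *sum* of the incentives as well, so that one convex certificate serves all players with no loss in $N$. This leads to the question studied here: *is the absence of $N$ due to monotonicity, or to the linear-quadratic structure?* The question matters most for nonsmooth costs, such as those obtained by eliminating the slack variables of soft constraints.

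Existing results need additional structure. Juditsky, Nemirovski, and Tauvel [2] obtain a total Nash gap of order $1/\sqrt K$, with no factor in $N$. They assume that the constraints are local, each cost is concave in the opponents' actions, and the sum of the costs is convex. For other monotone games, their analysis controls only the Minty gap. The usual passage from that gap to an approximate equilibrium needs a Lipschitz pseudogradient and loses a square root [3, Remark 2].

A second line of work makes a stationarity residual small by repeated regularization [4–8]. For smooth stochastic problems, the logarithmic overhead in the number of evaluations is known to have a power between one and three [6, 9]. Those logarithms involve the accuracy and the smoothness constant, and the lower bounds are caused by noise. To the best of our knowledge, the optimal rate for the total Nash gap in general monotone games has not been determined.

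This paper determines that rate up to absolute constants. We first construct an affine certificate for the sum of the incentives, which needs to be optimized only on a ball whose radius is proportional to $1/N$. We locate such a ball by $\mathcal O(\log N)$ inexact proximal steps. We then construct public-good games in which the resulting factor $\log N$ is unavoidable, even without noise. For players of comparable size, the conclusion is that $\Theta(\varepsilon^{-2}\log^2(2N))$ evaluations are necessary and sufficient to reduce the normalized average incentive to a small $\varepsilon$.

### 1.1 Notation

The norm $\|\cdot\|$ is Euclidean, $B(c,r)$ is the closed ball with center $c$ and radius $r$, and $P_{\mathcal Y}$ is the projection onto $\mathcal Y$. We write $[N]=\{1,\dots,N\}$. Vector inequalities, the positive part $u_+$, and the minimum $u\wedge u'$ are componentwise.

## 2 Problem Formulation and Preliminaries

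Player $i\in[N]$ chooses $x_i\in\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$ subject to $x\in\mathcal X$, where $\mathcal X$ is nonempty, convex, and compact. Let $D_i$ be the diameter of the projection of $\mathcal X$ onto the coordinates of player $i$, and let $D=(\sum_iD_i^2)^{1/2}>0$.

**Standing Assumption 2.1.** Each $J_i$ is convex in $x_i$. The pseudogradient $\phi=(\phi_1,\dots,\phi_N)$, where $\phi_i(x)\in\partial_{x_i}J_i(x)$, is Borel measurable and monotone:
$$(\phi(x)-\phi(y))^\top(x-y)\ge0,\qquad \forall x,y\in\mathcal X.$$
An evaluation at $x\in\mathcal X$ returns a vector $\xi$ such that, conditionally on the past, $\mathbb E\xi=\phi(x)$ and $\mathbb E\|\xi\|^2\le G^2$.

Evaluations are *exact* if $\xi=\phi(x)$. An algorithm knows $\mathcal X$ and $G$, may randomize, makes at most $K$ adaptive evaluations, and returns a point of $\mathcal X$.

**Definition 2.2.** The *total Nash gap* of $x\in\mathcal X$ is
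$$\operatorname{NG}(x)=\sum_{i=1}^N\ \sup_{z_i:\,(z_i,x_{-i})\in\mathcal X}\big[J_i(x)-J_i(z_i,x_{-i})\big].$$

A point with $\operatorname{NG}(x)\le\varepsilon$ is in particular an $\varepsilon$-approximated equilibrium in the sense of [1]. Convexity and the Cauchy–Schwarz inequality give $\operatorname{NG}\le GD$ everywhere. If every player has subgradient bound $G_0$ and diameter $D_0$, we may take $GD=NG_0D_0$. The ratio $\operatorname{NG}/(GD)$ is then the average incentive in units of $G_0D_0$.

Our main result is the following.

**Theorem 2.3.** *Let $\varepsilon_{N,K}=\min\{1,\log(2N)/\sqrt K\}$. There are absolute constants $C_1,C_2>0$ such that, for all $N,K\ge1$:*

*(i) There is an algorithm whose output satisfies $\operatorname{NG}(x)\le C_1GD\,\varepsilon_{N,K}$ with probability at least $2/3$, in every game satisfying Standing Assumption 2.1.*

*(ii) For every algorithm, there is such a game in which its output satisfies $\operatorname{NG}(x)\ge C_2GD\,\varepsilon_{N,K}$ with probability at least $9/10$. In this game, evaluations are exact, $\mathcal X$ is a product of polytopes, and all players have the same convex cost.*

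Part (i) is proved in Sections 3 and 4, and part (ii) in Section 5.

### 2.1 The Linear-Quadratic Baseline

For comparison, let $\phi(x)=Fx+f$ with $F+F^\top\succeq0$, and let $\mathcal X$ be a product set. Run $y^{k+1}=P_{\mathcal X}(y^k-\gamma\xi^k)$ with $\gamma=D/(G\sqrt K)$, where $\xi^k$ is an evaluation at $y^k$. The average $\bar y$ of $y^1,\dots,y^K$ satisfies
$$\operatorname{NG}(\bar y)\le\max_{z\in\mathcal X}\phi(\bar y)^\top(\bar y-z)\le\max_{z\in\mathcal X}\frac1K\sum_k\phi(y^k)^\top(y^k-z).$$
The second inequality uses the convexity of $x\mapsto\phi(x)^\top(x-z)$, which also underlies the quadratic program of [1]. The standard regret estimate then gives $\mathbb E\operatorname{NG}(\bar y)\le2GD/\sqrt K$. By Theorem 2.3(ii), no algorithm extends this guarantee to all monotone games.

## 3 An Affine Certificate for the Total Nash Gap

We express incentives through the line integral
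$$I(x,z)=\int_0^1\phi(\beta x+(1-\beta)z)^\top(x-z)\,d\beta,$$
a quantity also used in [10]. If $z=(z_i,x_{-i})\in\mathcal X$, then $I(x,z)=J_i(x)-J_i(z)$, because a convex function on a segment is the integral of its subgradients.

Let $y^1,\dots,y^M\in\mathcal X$ have average $\bar x$. For $\beta\in[0,1]$, set
$$b_k(\beta)=1-\frac{\beta k}{M},\qquad q^k(\beta)=\frac\beta M\sum_{l<k}y^l+b_{k-1}(\beta)\,y^k\in\mathcal X.$$
The point $q^k(\beta)$ lies between the current iterate and the running average. Such evaluation points appear in online-to-batch conversions for convex minimization [11, 12]. Omitting the argument $\beta$, define
$$a^k=\int_0^1\frac{\phi(q^k)}{b_{k-1}}\,d\beta\quad(k\le M),\qquad e^k=\int_0^1\frac{\beta\,\phi(q^k)}{Mb_{k-1}b_k}\,d\beta\quad(k<M),$$
and the affine function
$$R(z)=\frac1M\sum_{k=1}^M(g^k)^\top(y^k-z),\qquad g^k=a^k-\sum_{l<k}e^l.\tag{1}$$

**Lemma 3.1.** *For every $z\in\mathcal X$, we have $I(\bar x,z)\le R(z)$. In particular, $R(\bar x)\ge0$.*

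*Proof.* Fix $\beta\in(0,1)$ and let
$$\alpha_k=\frac{1-\beta}{Mb_{k-1}b_k}=\frac{1-\beta}{\beta}\Big(\frac1{b_k}-\frac1{b_{k-1}}\Big)>0.$$
Telescoping gives $\sum_{l>k}\alpha_l=\frac1\beta\big(1-\frac{1-\beta}{b_k}\big)$. Taking $k=0$ shows that the weights sum to one. The coefficient of $y^k$ in $\sum_l\alpha_lq^l$ is
$$\alpha_kb_{k-1}+\frac\beta M\sum_{l>k}\alpha_l=\frac1M,$$
so $\sum_k\alpha_kq^k=\bar x$.

Let $w=\beta\bar x+(1-\beta)z$. By monotonicity,
$$(1-\beta)\,\phi(w)^\top(\bar x-z)=\sum_k\alpha_k\,\phi(w)^\top(q^k-w)\le\sum_k\alpha_k\,\phi(q^k)^\top(q^k-w).$$
Moreover,
$$q^k-w=b_k(y^k-z)-\frac\beta M\sum_{l>k}(y^l-z).$$
Substitute this identity, divide by $1-\beta$, collect the coefficient of each $y^k-z$, and integrate over $\beta$. The right-hand side becomes $R(z)$. ∎

Since $R$ is affine, the $N$ unilateral deviations can be replaced by their average, which lies within distance $D/N$ of $\bar x$. This gives the following local criterion.

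**Lemma 3.2.** *Let $r=D/N$, $c\in\mathcal X$, $\mathcal Y=\mathcal X\cap B(c,r)$, and $y^1,\dots,y^M\in\mathcal Y$. Suppose that a point $p\in\mathcal X\cap B(c,r/2)$ and a vector $v$ satisfy*
$$(\phi(w)-v)^\top(w-p)\ge0,\qquad\forall w\in\mathcal X.\tag{2}$$
*Then*
$$\operatorname{NG}(\bar x)\le3N\max_{\mathcal Y}R+3D\|v\|.\tag{3}$$

*Proof.* Take feasible deviations $z^{(i)}=(z_i,\bar x_{-i})$, $i\in[N]$, and let $\bar z\in\mathcal X$ be their average. By Lemma 3.1, the sum of the gains is at most $\sum_iR(z^{(i)})=NR(\bar z)$.

The displacements $z^{(i)}-\bar x$ are orthogonal, so $\|\bar z-\bar x\|\le r$ and $\|\bar z-c\|\le2r$. Hence $z'=\frac23p+\frac13\bar z$ belongs to $\mathcal Y$. By Lemma 3.1 and (2),
$$R(p)\ge I(\bar x,p)\ge v^\top(\bar x-p)\ge-\tfrac32r\|v\|.$$
Thus $R(\bar z)=3R(z')-2R(p)\le3\max_{\mathcal Y}R+3r\|v\|$, which proves (3). ∎

## 4 Solution Method

The method has two phases. The first finds a center $c$ for Lemma 3.2, and the second makes $\max_{\mathcal Y}R$ small. Let $S=\lceil\log_2N\rceil+4$. We may assume $K\ge2S$, since otherwise Theorem 2.3(i) follows from $\operatorname{NG}\le GD$.

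### 4.1 Proximal-Point Localization

We use geometrically increasing regularization, as in [4, 5], but retain only the latest center. The errors of successive stages then accumulate in squares.

Let $k_0=\lfloor K/(2S)\rfloor$ and $\mu_j=2^jG/(D\sqrt{k_0})$, and choose any $c^1\in\mathcal X$. For $j=1,\dots,S$, start from $x^1=c^j$ and perform
$$x^{k+1}=P_{\mathcal X\cap B(c^j,G/\mu_j)}\Big(x^k-\frac{\xi^k+\mu_j(x^k-c^j)}{\mu_j(k+1)}\Big),\qquad k=1,\dots,k_0,\tag{4}$$
where $\xi^k$ is an evaluation at $x^k$. Set $c^{j+1}=x^{k_0+1}$. The phase returns $c=c^{S+1}$.

**Lemma 4.1.** *There are random $p\in\mathcal X$ and $v$ satisfying (2) such that*
$$\mathbb E\|c-p\|^2\le\frac{D^2}{64N^2},\qquad\mathbb E\|v\|^2\le\frac{64S^2G^2}{K}.$$

*Proof.* Let $T$ be a maximal monotone extension of the sum of $\phi$ and the normal cone of $\mathcal X$. Its domain lies in $\mathcal X$. Indeed, if $v\in T(x)$ and $x'=P_{\mathcal X}(x)$, then $(v-\phi(x')-s(x-x'))^\top(x-x')\ge0$ for all $s\ge0$, which forces $x=x'$.

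By Minty's theorem [13], the resolvents of $T$ are everywhere defined and nonexpansive. Hence there is a unique $p^j$ with $v^j:=\mu_j(c^j-p^j)\in T(p^j)$. The pair $(p^j,v^j)$ satisfies (2). Taking $w=c^j$ there gives $\|p^j-c^j\|\le G/\mu_j$. Taking $w=x$ gives
$$(\phi(x)+\mu_j(x-c^j))^\top(x-p^j)\ge\mu_j\|x-p^j\|^2,\qquad\forall x\in\mathcal X.$$
The numerator in (4) has second moment at most $4G^2$. Therefore $E_k=\mathbb E\|x^k-p^j\|^2$ satisfies
$$E_{k+1}\le\frac{k-1}{k+1}E_k+\frac{4G^2}{\mu_j^2(k+1)^2}.$$
By induction, $E_k\le4G^2/(\mu_j^2k)$ for $k\ge2$, and so
$$\mathbb E\|c^{j+1}-p^j\|^2\le\frac{4G^2}{\mu_j^2k_0}.\tag{5}$$

Put $\zeta=\mu_{j+1}(c^{j+1}-p^j)$. Since $\mu_{j+1}(p^{j+1}-p^j)=\zeta-v^{j+1}$, monotonicity of $T$ gives $(v^{j+1}-v^j)^\top(\zeta-v^{j+1})\ge0$. Thus $v^{j+1}$ lies in the ball having the segment $[v^j,\zeta]$ as a diameter, and
$$\|v^{j+1}\|\le\tfrac12\|v^j+\zeta\|+\tfrac12\|v^j-\zeta\|\le\big(\|v^j\|^2+\|\zeta\|^2\big)^{1/2}.$$
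We have $\|v^1\|^2\le\mu_1^2D^2=4G^2/k_0$, and $\mathbb E\|\zeta\|^2\le16G^2/k_0$ by (5). Hence $\mathbb E\|v^S\|^2\le16SG^2/k_0$.

Take $(p,v)=(p^S,v^S)$. The claims follow from (5), $4^S\ge256N^2$, and $k_0\ge K/(4S)$. ∎

### 4.2 Randomized Projected-Gradient Iterations

Let $M=\lceil K/2\rceil$, $r=D/N$, $\mathcal Y=\mathcal X\cap B(c,r)$, $\gamma=r/(16G\sqrt M)$, and $y^1=c$. Define $Z_k=\int_0^1d\beta/b_{k-1}(\beta)$.

At iteration $k\le M$, draw $\beta_k\in[0,1]$ with density $1/(Z_kb_{k-1}(\beta))$. Obtain one evaluation $\xi^k$ at $q^k(\beta_k)$, and set
$$\begin{aligned}\hat a^k&=Z_k\xi^k,&\hat e^k&=\frac{Z_k\beta_k}{M-\beta_kk}\,\xi^k\quad(k<M),\\ \hat g^k&=\hat a^k-\sum_{l<k}\hat e^l,\qquad&y^{k+1}&=P_{\mathcal Y}(y^k-\gamma\hat g^k).\end{aligned}\tag{6}$$
The method returns $\bar x=\frac1M\sum_{k\le M}y^k$. The two phases together use at most $K$ evaluations.

**Lemma 4.2.** *For the iterates (6), the function $R$ in (1) satisfies $\mathbb E\max_{\mathcal Y}R\le36\,Gr/\sqrt M$.*

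*Proof.* See Appendix A.1. ∎

### 4.3 Convergence Rate

*Proof of Theorem 2.3(i).* By Lemma 4.1 and Markov's inequality, $\|c-p\|\le r/2$ with probability at least $15/16$. On this event, (3) holds. The right-hand side of (3) is nonnegative by Lemma 3.1. By Lemmas 4.1 and 4.2, its expectation is at most
$$(108\sqrt2+24S)\frac{GD}{\sqrt K}\le63\,S\,\frac{GD}{\sqrt K}.$$
A second application of Markov's inequality gives $\operatorname{NG}(\bar x)\le252\,SGD/\sqrt K$ with probability at least $1-\frac1{16}-\frac14>\frac23$. Together with $\operatorname{NG}\le GD$, this proves the claim. ∎

## 5 A Special Class of Hard Games

We now consider public-good games. Each player contributes a nonnegative vector $x_i\in\mathbb R^{\bar n}$, and everyone pays $h(x_1+\dots+x_N)$, where $h$ is convex and nonincreasing.

The function $h$ is built on a binary tree of depth $\ell$, which will be of order $\min\{\log N,\sqrt K\}$. Each node hides a group of coordinates. Contributing enough to all of them switches the cost to a fresh subtree, while leaving the node unsupplied leaves a direction of descent. After $K$ evaluations, a slope of order $\sqrt\ell$ will remain. The main difficulty is to achieve this with a Lipschitz constant of order $\sqrt{K/\ell}$ only.

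Fix an integer $1\le\ell\le2\sqrt K$ and let $m=\lceil4K/\ell\rceil$. Then $\ell\le m\le8K/\ell$.

### 5.1 A Timed Binary Tree

*Nodes* are binary words of length less than $\ell$, and *leaves* are binary words of length $\ell$. Starting from $d(\emptyset)=\tau(\emptyset)=0$, define the level $d$, the duration $m_\sigma$, and the time $\tau$ by
$$\begin{gathered}d(\sigma0)=d(\sigma)+1,\qquad d(\sigma1)=\max\{d(\sigma)-1,0\},\\ m_\sigma=\lceil m2^{-d(\sigma)}\rceil,\qquad\tau(\sigma0)=\tau(\sigma),\qquad\tau(\sigma1)=\tau(\sigma)+m_\sigma.\end{gathered}$$

**Lemma 5.1.** *Let $\pi$ be a leaf.*

*(a) If $\tau(\pi)\le K$, then $\pi$ contains at least $3\ell/8$ zeros.*

*(b) The sum of $m_\sigma$ over the proper prefixes $\sigma$ of $\pi$ with $\tau(\sigma1)>\tau(\pi)$ is at most $5m$.*

*Proof.* (a) Each digit 1 taken at level zero adds $m$ to the time, so there are at most $K/m\le\ell/4$ of them. Every other digit 1 lowers the level, so there are no more of these than there are zeros. Hence twice the number of zeros is at least $3\ell/4$.

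(b) Each such prefix is followed in $\pi$ by a zero. Suppose that three of them have the same level $d$, and let $\sigma$ be the first. Between consecutive prefixes of this triple, the path must take a digit 1 at level $d+1$. Hence
$$\tau(\pi)\ge\tau(\sigma)+2\lceil m2^{-d-1}\rceil\ge\tau(\sigma1),$$
a contradiction. Each level therefore occurs at most twice, and the sum is at most $2\sum_{d\ge0}m2^{-d}+\ell\le5m$. ∎

Node $\sigma$ owns the $m_\sigma$ *slots* $(\sigma,k)$ with $\tau(\sigma)<k\le\tau(\sigma1)$. We say that slot $(\sigma,k)$ is *born* at time $k$. Assign distinct coordinates of $\mathbb R^{\bar n}$ to all slots, and let $u_{\sigma,k}$ denote the corresponding entry of $u\in\mathbb R^{\bar n}$. This assignment is what the algorithm does not know.

### 5.2 Construction of the Common Cost

For $\rho>0$, define
$$H_\rho(\lambda,v_0,v_1)=\big\|(3\rho-\lambda+v_0,\ \lambda-\rho+v_1)_+\big\|-\lambda+\rho.$$
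The following properties are immediate from the formula.

- **(H1)** $H_\rho$ is convex and $H_\rho\ge v_1$. It is nonincreasing and 2-Lipschitz in $\lambda$, and nondecreasing and 1-Lipschitz in $(v_0,v_1)$.
- **(H2)** If $v_0,v_1\ge0$, the two entries inside the norm have a positive sum. Hence $H_\rho$ is differentiable there, with gradient $(\alpha_1-\alpha_0-1,\alpha_0,\alpha_1)$, where $\alpha_0,\alpha_1\ge0$ and $\alpha_0^2+\alpha_1^2=1$.
- **(H3)** Let $v_0,v_1\in[0,\rho/2]$. If $\lambda<\rho/2$, then $H_\rho=4\rho-2\lambda+v_0$ and $\alpha_1=0$. If $\lambda\ge4\rho$, then $H_\rho=v_1$.

Let $\rho_\sigma=10^{\ell-|\sigma|}$. For $t\in\{1,2,\dots,\infty\}$, set $V^t_\pi=0$ at the leaves, and at the nodes set
$$\begin{aligned}\lambda^t_\sigma(u)&=\min\Big(\{4\rho_\sigma\}\cup\{\sqrt{m_\sigma}\,u_{\sigma,k}:\ (\sigma,k)\text{ is a slot},\ k\le t\}\Big),\\ V^t_\sigma(u)&=H_{\rho_\sigma}\big(\lambda^t_\sigma(u),V^t_{\sigma0}(u),V^t_{\sigma1}(u)\big).\end{aligned}$$
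We write $V^t=V^t_\emptyset$ and omit the superscript when $t=\infty$.

By (H1), each $V^t_\sigma$ is convex and nonincreasing, and $0\le V^t_\sigma\le V_\sigma$. For $u\ge0$, backward induction using (H1) and (H3) gives $V_\sigma(u)\le5\rho_\sigma$. The children of $\sigma$ therefore have values in $[0,\rho_\sigma/2]$, so (H3) applies throughout the nonnegative orthant.

At time $t$, call a node *old* if $\tau(\sigma1)<t$, and *young* if $\tau(\sigma)<t\le\tau(\sigma1)$. At every other node, $V^t_\sigma$ is constant. Set
$$\Lambda=\sqrt{20m},\qquad\eta=\frac1{10(2K+3)},\qquad\delta=2^{-\ell-1}\eta.$$
A vector $u\ge0$ is *$t$-blind* if $\sqrt{m_\sigma}\,u_{\sigma,k}\le\delta$ for all slots with $k\ge t$.

**Lemma 5.2.** *Let $1\le t\le K+1$.*

*(a) If the coordinates of the old nodes are held fixed, then $V^t$ is $\Lambda$-Lipschitz.*

*(b) If $u$ is $t$-blind, then $V(u)\le V^t(u)+\eta$.*

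*Proof.* (a) Let $L_\sigma$ be the corresponding Lipschitz constant of $V^t_\sigma$. A node and its two subtrees use disjoint coordinates. At an old node, (H1) therefore gives $L_\sigma\le\max\{L_{\sigma0},L_{\sigma1}\}$. At a young node, $V^t_{\sigma1}$ is constant, and (H1) with the Cauchy–Schwarz inequality gives $L_\sigma^2\le4m_\sigma+L_{\sigma0}^2$.

Thus $L_\emptyset^2\le4\sum m_\sigma$, where the sum is over the young prefixes of some leaf $\pi$ that takes the digit 0 at every young node. This leaf has $\tau(\pi)<t$. Its young prefixes satisfy $\tau(\sigma1)>\tau(\pi)$, so Lemma 5.1(b) gives $L_\emptyset^2\le20m$.

(b) Let $E_\sigma=V_\sigma(u)-V^t_\sigma(u)\ge0$. At an old node, $\lambda_\sigma=\lambda^t_\sigma$, so $E_\sigma\le\sqrt2\max\{E_{\sigma0},E_{\sigma1}\}$. A young node has a slot born at time $t$, so $0\le\lambda_\sigma\le\lambda^t_\sigma\le\delta$. By (H3), $E_\sigma\le2\delta+E_{\sigma0}$. Starting from the root, these recursions reach only old nodes, young nodes, and leaves. Hence $E_\emptyset\le2^{\ell+1}\delta=\eta$. ∎

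The coordinates of the old nodes can still make $V^t$ too steep. We limit their slope by an infimal convolution, separately for each $t$. We then combine the resulting functions by a maximum with small offsets, a classical device of Nemirovski and Yudin [14].

Let $\mathcal W_t$ be the cone of nonnegative vectors supported on the slots of nodes that are old at time $t$. Define
$$h_t(u)=\min_{w\in\mathcal W_t}\big\{V^t(u+w)+\Lambda\|w\|\big\},\qquad h(u)=\max_{1\le t\le K+1}\{h_t(u)-2\eta t\}.\tag{7}$$
The minimum is attained because $V^t$ is continuous and nonnegative. Taking $w=0$ shows that $h\le V$. Let $\bar u$ have entries $\bar u_{\sigma,k}=4\rho_\sigma/\sqrt{m_\sigma}$ on the slots, and zero entries elsewhere.

**Lemma 5.3.** *The function $h$ has the following properties.*

*(a) It is convex and $\sqrt{40m}$-Lipschitz, and $h(u)=h(u\wedge\bar u)$ for all $u\ge0$.*

*(b) Let $k\le K+1$. In a neighborhood of any $k$-blind point, $h$ coincides with $h^{[k]}=\max_{t\le k}\{h_t-2\eta t\}$. The function $h^{[k]}$ involves only slots born by time $k$.*

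*(c) If $u$ is $(K+1)$-blind, there is $\Delta\ge0$ with $\|\Delta\|\le1/2$ and $h(u)-h(u+\Delta)\ge\sqrt\ell/4$.*

*Proof.* (a) Each $h_t$ is convex and nonincreasing. If $u$ and $u'$ differ only on old nodes, then $(u-u')_+\in\mathcal W_t$, and
$$h_t(u')\le h_t\big(u'+(u-u')_+\big)+\Lambda\|(u-u')_+\|\le h_t(u)+\Lambda\|u-u'\|.$$
In the remaining coordinates, $h_t$ is $\Lambda$-Lipschitz by Lemma 5.2(a). Hence $h_t$ and $h$ are $\sqrt2\Lambda$-Lipschitz. Finally, $V^t(u+w)=V^t((u\wedge\bar u)+w)$ for all $w\ge0$, because of the truncation at $4\rho_\sigma$.

(b) Let $u$ be $k$-blind, and let $w$ attain $h_k(u)$. All slots of nodes that are old at time $k$ are born before $k$, so $u+w$ is also $k$-blind. For $t>k$ we have $\mathcal W_k\subseteq\mathcal W_t$, and Lemma 5.2(b) gives
$$h_t(u)\le V(u+w)+\Lambda\|w\|\le h_k(u)+\eta.$$
Thus $h_t(u)-2\eta t<h_k(u)-2\eta k$. By continuity, this strict inequality persists near $u$. The last assertion follows from the definitions of $V^t$ and $\mathcal W_t$.

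(c) Let $w$ attain $h_{K+1}(u)$, and put $y=u+w$. This point is $(K+1)$-blind, so (7) and Lemma 5.2(b) give
$$h(u)\ge V(y)+\Lambda\|w\|-(2K+3)\eta=V(y)+\Lambda\|w\|-\tfrac1{10}.\tag{8}$$

Let $\theta_\sigma$ have entries $1/\sqrt{m_\sigma}$ on the slots of $\sigma$, and zero entries elsewhere. These vectors are orthonormal. Consider the convex function
$$W(s)=V\Big(y+\sum_\sigma s_\sigma\theta_\sigma\Big),\qquad s\ge0,\quad\|s\|\le1.$$
The shift adds $s_\sigma$ to each value $\sqrt{m_\sigma}\,y_{\sigma,k}$. By (H3), removing the truncation at $4\rho_\sigma$ does not change $V$ on the orthant. Hence $W$ is differentiable by (H2).

Fix $s$. Define $\kappa_\emptyset=1$, $\kappa_{\sigma0}=\alpha_0\kappa_\sigma$, and $\kappa_{\sigma1}=\alpha_1\kappa_\sigma$, using the coefficients from (H2) at node $\sigma$. The chain rule gives
$$-\frac{\partial W}{\partial s_\sigma}=\kappa_\sigma(1+\alpha_0-\alpha_1)\ge\kappa_{\sigma0}\ge0.$$
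Since $\kappa_{\sigma0}^2+\kappa_{\sigma1}^2=\kappa_\sigma^2$, the numbers $\kappa_\pi^2$ form a probability distribution on the leaves. Under this distribution, $\sum_\sigma\kappa_{\sigma0}^2$ is the expected number of zeros.

If $\tau(\sigma1)>K$, blindness of the last slot of $\sigma$ gives $\lambda_\sigma\le\delta+1<\rho_\sigma/2$. Then $\kappa_{\sigma1}=0$ by (H3). The distribution is therefore supported on leaves with $\tau(\pi)\le K$, and Lemma 5.1(a) yields
$$\|\nabla W(s)\|\ge\sqrt{3\ell/8}\ge0.6\sqrt\ell.$$

Let $s^\star$ minimize $W$ on its domain, and put $g=-\nabla W(s^\star)\ge0$. The point $g/\|g\|$ is feasible, so optimality gives $g^\top s^\star\ge\|g\|$. By convexity, $W(0)-W(s^\star)\ge g^\top s^\star\ge0.6\sqrt\ell$.

Let $u'=y+\sum_\sigma s^\star_\sigma\theta_\sigma$. From $h\le V$, inequality (8), and $\Lambda\ge\sqrt\ell$, we obtain
$$h(u)-h(u')\ge\Lambda\|w\|+0.6\sqrt\ell-\tfrac1{10}\ge\tfrac12\sqrt\ell\,(\|w\|+1).$$
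Moreover, $u'-u\ge0$ and $\|u'-u\|\le\|w\|+1$. By convexity of $h$, the vector $\Delta=(u'-u)/(2\|w\|+2)$ has the required properties. ∎

### 5.3 The Lower Bound

Let $\mathcal P$ be a polytope with
$$\mathbb R^{\bar n}_+\cap B(0,1)\subseteq\mathcal P\subseteq\mathbb R^{\bar n}_+\cap B(0,2).$$
Consider the game with $\mathcal X=\mathcal P^N$ and $J_i(x)=h(\sum_jx_j)$. Let every $\phi_i(x)$ be the minimum-norm subgradient of $h$ at $\sum_jx_j$. Then Standing Assumption 2.1 holds with exact evaluations, $G=\sqrt{40mN}$, and $D\le\sqrt{8N}$.

A player whose action lies on the boundary of $\mathcal P$ may be unable to add the vector $\Delta$ of Lemma 5.3(c). The next lemma shows that at least half of the players can make room for it at no cost.

**Lemma 5.4.** *Let $N\ge136\cdot100^\ell$ and $x\in\mathcal X$. If $u=\sum_ix_i$ is $(K+1)$-blind, then*
$$\operatorname{NG}(x)\ge\frac{N\sqrt\ell}{8}\ge\frac{GD\,\ell}{408\sqrt K}.$$

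*Proof.* In each coordinate where $u$ exceeds $\bar u$, scale down all contributions proportionally. This produces vectors $0\le x_i'\le x_i$ with $\sum_ix_i'=u\wedge\bar u$. Since they are nonnegative,
$$\sum_i\|x_i'\|^2\le\|\bar u\|^2=16\sum_{j<\ell}2^j100^{\ell-j}\le17\cdot100^\ell.$$
Hence at most $68\cdot100^\ell\le N/2$ players have $\|x_i'\|>1/2$.

Every other player can deviate to $x_i'+\Delta\in\mathcal P$. The aggregate becomes $u'+\Delta$, where $u'=u-x_i+x_i'$ satisfies $u\wedge\bar u\le u'\le u$. Since $\Delta\ge0$, we have $(u'+\Delta)\wedge\bar u=(u+\Delta)\wedge\bar u$. By Lemma 5.3(a) and (c), this player gains at least $\sqrt\ell/4$, which proves the first inequality. The second follows from $GD\le N\sqrt{320m}\le51N\sqrt{K/\ell}$. ∎

*Proof of Theorem 2.3(ii).* Suppose first that $N\ge N_0:=13600$, and take
$$\ell=\min\big\{\lfloor\log_{100}(N/136)\rfloor,\ \lfloor2\sqrt K\rfloor\big\}\ge1.$$
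Then $\ell/\sqrt K$ is at least an absolute constant times $\varepsilon_{N,K}$. Let $Q$ be the number of slots, which does not depend on $\bar n$. Assign their coordinates by a uniformly random injection into $[\bar n]$.

Fix the random seed of the algorithm. Consider an auxiliary run in which evaluation $k$ is answered using $h^{[k]}$ in place of $h$. Let $u^k$ be the aggregate of the $k$th evaluation point, and let $u^{K+1}$ be the aggregate of the output. The vector $u^k$ depends only on the positions of slots born before time $k$. Given these positions, each other slot is uniformly distributed over at least $\bar n-Q$ coordinates.

Since $\|u^k\|\le2N$, at most $4N^2m/\delta^2$ entries of $u^k$ exceed $\delta/\sqrt m$. The probability that some $u^k$ is not $k$-blind is therefore at most
$$\frac{4(K+1)QN^2m}{\delta^2(\bar n-Q)},$$
which is below $1/10$ for large $\bar n$.

Outside this event, Lemma 5.3(b) shows by induction that the auxiliary run coincides with the true run. Lemma 5.4 then applies to the output. Averaging over the seed, we find a fixed assignment for which the lower bound holds with probability at least $9/10$.

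For $N<N_0$, take the game with $N_0$ players and let one player control all its variables. Give the other $N-1$ players singleton action sets. This preserves $G$ and $D$, and reduces the total Nash gap by a factor of at most $N_0$. ∎

**Remark 5.5.** The proof uses only that the answer to an evaluation is determined by $h$ near the queried aggregate. The lower bound therefore persists if the algorithm also receives cost values and whole subdifferentials.

**Remark 5.6.** The hard games are convex potential games. The subgradient method minimizes their potential to accuracy $GD/\sqrt K$, with no factor in $N$. The factor $\log N$ is thus the cost of bounding the *sum* of the incentives at the same scale. An exact convex reformulation of a game does not by itself remove this cost.

## 6 Conclusions

We showed that the optimal total Nash gap in monotone GNEPs after $K$ pseudogradient evaluations is of order $GD\min\{1,\log(2N)/\sqrt K\}$, with constant success probability. The guarantee for linear-quadratic games with local constraints therefore does not extend to all monotone games, but the loss is only logarithmic. Noise, shared constraints, and the absence of a potential do not worsen the order of the rate.

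The lower bound uses high-dimensional actions, and the matching method is randomized. The optimal rate for a fixed dimension per player, and the existence of a deterministic method with the same rate under exact evaluations, are not settled here.

## A Appendix

### A.1 Proof of Lemma 4.2

We condition on the first phase. Let $\omega_k=1+\ln\frac{M}{M-k+1}$, which increases with $k$. We have $Z_1=1$, and $Z_k=-\ln(1-s)/s$ with $s=(k-1)/M$ for $k>1$. Since $-(1-s)\ln(1-s)\le s$, it follows that $Z_k\le\omega_k$. Also,
$$\sum_{l<k}\frac1{M-l}\le\omega_k,\qquad\sum_{l<k}\frac1{(M-l)^2}\le\frac2{M-k+1}.\tag{9}$$
Comparison with the integrals over $(0,1)$ of the decreasing functions $(1-\ln s)^2$, $(1-\ln s)^4$, and $(1-\ln s)/\sqrt s$ gives
$$\sum_k\omega_k^2\le5M,\qquad\sum_k\omega_k^4\le65M,\qquad\sum_k\frac{\omega_k}{\sqrt{M-k+1}}\le6\sqrt M.\tag{10}$$

Given the iterations before $k$, the vectors $\hat a^k$ and $\hat e^k$ have means $a^k$ and $e^k$. Their second moments are at most $G^2\omega_k^2$ and $G^2\omega_k^2/(M-k)^2$, respectively. By Minkowski's inequality and (9), $\mathbb E\|\hat g^k\|^2\le4G^2\omega_k^4$.

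For $z\in\mathcal Y$, write
$$MR(z)=\sum_k(\hat g^k)^\top(y^k-z)+\sum_k(a^k-\hat a^k)^\top(y^k-z)+\sum_k\Big(\sum_{l<k}(\hat e^l-e^l)\Big)^{\!\top}(y^k-z).$$
We bound the expected maximum over $z\in\mathcal Y$ of each of the three sums.

By nonexpansiveness of the projection and $\|y^1-z\|\le r$, the first sum is at most $\frac{r^2}{2\gamma}+\frac\gamma2\sum_k\|\hat g^k\|^2$. By (10), its expected maximum is at most $(8+\frac{130}{16})Gr\sqrt M$.

In the second sum, split $y^k-z=(y^k-c)+(c-z)$. The part containing $y^k-c$ does not depend on $z$ and has mean zero. The other part is at most $r\|\sum_k(a^k-\hat a^k)\|$. Martingale differences are orthogonal, so its expectation is at most $Gr\sqrt{5M}$.

For the third sum, orthogonality and (9) give
$$\mathbb E\Big\|\sum_{l<k}(\hat e^l-e^l)\Big\|\le\frac{\sqrt2\,G\omega_k}{\sqrt{M-k+1}}.$$
Since $\|y^k-z\|\le2r$, its expected maximum is at most $12\sqrt2\,Gr\sqrt M$ by (10).

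The three constants add up to less than $36$. ∎
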